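# The Dual Minimax Principle for Lower Semicontinuous Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the sum of a locally Lipschitz function and a convex, proper, lower semicontinuous function on a Banach space. Given closed sets $S$ and $A$, let $b$ be the supremum of $\inf_{\gamma(S)}f$ over the homeomorphisms $\gamma$ fixing $A$ pointwise. Assume that $b$ is finite and that a Palais–Smale or Cerami condition holds. We prove that $b$ is a critical value if $\sup_A f<b$, and that $S$ contains a critical point at level $b$ if $b=\inf_S f$ and $A$ is at positive distance from $S$ in the corresponding metric. The convex part may be nowhere continuous. Both assertions follow from a principle that produces almost critical points of the epigraph of an arbitrary lower semicontinuous function. Counterexamples and an application to unilateral problems are included.

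**Mathematics Subject Classifications.** 49J35, 49J40, 58E05.

**Key words.** deformation lemma, duality, limit case, minimax principle, variational–hemivariational inequalities.

## 1. Introduction

The subject of this paper is the dual, or sup–inf, form of the minimax principle for functionals that are only lower semicontinuous.

Throughout, $X$ is a real Banach space, $f\colon X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $S\ne\emptyset$ and $A$ are closed subsets of $X$. We write $f_r=\{f\le r\}$ and $f^r=\{f\ge r\}$. Let $\Gamma^*$ be the group of homeomorphisms of $X$ that fix every point of $A$, and set

$$a:=\inf_S f,\qquad b:=\sup_{\gamma^*\in\Gamma^*}\ \inf_{x\in S}f(\gamma^*(x)).\tag{1}$$

In the classical situation, $A$ is the nonempty boundary $\partial Q$ of a compact topological submanifold $Q$ of $X$. With $\Gamma=\{\gamma\in C(Q,X):\gamma|_{\partial Q}=id\}$, one assumes the linking property

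$$A=\partial Q,\qquad \partial Q\cap S=\emptyset,\qquad \gamma(Q)\cap S\neq\emptyset,\quad\forall\gamma\in\Gamma.\tag{2}$$

Since $(\gamma^*)^{-1}\circ\gamma\in\Gamma$ for $\gamma^*\in\Gamma^*$ and $\gamma\in\Gamma$, property (2) gives

$$a\le b\le c:=\inf_{\gamma\in\Gamma}\ \sup_{x\in Q}f(\gamma(x)).\tag{3}$$

We refer to the equality $a=b$ as the limit case.

To treat the Palais–Smale and Cerami conditions together, we fix a continuous weight $\omega\colon X\to\,]0,+\infty[$ and put

$$d(x,y)=\inf\int_0^1\frac{\|p'(t)\|}{\omega(p(t))}\,dt,$$

where $p$ runs over the piecewise $C^1$ paths from $x$ to $y$ (cf. Ekeland [12], Chapter IV). This metric is locally equivalent to the norm distance, and *we assume that it is complete*. The basic choices are $\omega\equiv1$, for which $d$ is the norm distance, and Cerami's weight $\omega(x)=1+\|x\|$.

Variational–hemivariational inequalities lead to the following class of functionals.

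($\mathrm H_f$) $f=\Phi+\alpha$, with $\Phi\colon X\to\mathbb R$ locally Lipschitz and $\alpha\colon X\to\mathbb R\cup\{+\infty\}$ convex, proper and lower semicontinuous.

Let $D_\alpha=\{\alpha<+\infty\}$, and let

$$\Phi^0(u;v)=\limsup_{w\to u,\ t\to0^+}\frac{\Phi(w+tv)-\Phi(w)}{t}$$

be Clarke's directional derivative [6]. For $u\in D_\alpha$, denote by $m(u)$ the least $\varepsilon\ge0$ such that

$$\Phi^0(u;v-u)+\alpha(v)-\alpha(u)\ge-\varepsilon\|v-u\|,\quad\forall v\in X,\tag{4}$$

with $m(u)=+\infty$ if there is none.

DEFINITION 1 (Motreanu and Panagiotopoulos [19]). Under ($\mathrm H_f$), a point $u\in D_\alpha$ is *critical* if $m(u)=0$. The set of critical points with $f(u)=r$ is denoted by $K_r(f)$.

DEFINITION 2 (Marano and Motreanu [16], for $\omega\equiv1$). Under ($\mathrm H_f$), condition $(\mathrm{PS})_{f,S,r}$ means that $\{u_n\}\subset D_\alpha$ has a convergent subsequence whenever $d(u_n,S)\to0$, $f(u_n)\to r$ and $\omega(u_n)m(u_n)\to0$.

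Sup–inf values over homeomorphisms go back to Ambrosetti and Rabinowitz [1]. For the limit case with smooth functionals, see Ghoussoub and Preiss [13] and Du [10]. Barletta and Marano [2] treated the dual value for locally Lipschitz functionals. For the class ($\mathrm H_f$), the deformation lemma of [16] led to the following result.

THEOREM 1 (Motreanu and Motreanu [18], Theorem 2). *Let $X$ be reflexive and $\omega\equiv1$. Assume* ($\mathrm H_f$), (2) *and*

($\mathrm f_1$) $\sup_Q f<+\infty$ *and* $\partial Q\subset f_a$;

($\mathrm f_2'$) $a=b$;

($\mathrm f_3$) $(\mathrm{PS})_{f,S,a}$;

($\mathrm f_4$) *for all small $\delta>0$, the set $N_\delta(S)=\{x:d(x,S)\le\delta\}$ lies in $D_\alpha$ and $N_\delta(S)\cap f^{a-\delta}\cap f_{a+\delta}$ is closed.*

*Then $K_a(f)\cap S\ne\emptyset$.*

A lower semicontinuous convex function is locally Lipschitz in the interior of its domain. Thus ($\mathrm f_4$) makes $f$ itself locally Lipschitz near $S$. It excludes every constraint set with empty interior, for instance the cone of nonnegative functions in $H^1_0$.

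The other minimax theorems known to us for discontinuous functionals of this kind concern inf–sup values, for which invertible deformations are not needed. This applies to the weak slope theory [7, 9], to Livrea and Marano [14], to Marano and Mosconi [15], and to the recent papers [3, 8]. Byeon, Ikoma, Malchiodi and Mari ([3], Remark 3.2) point out that the lack of closedness of energy strips obstructs the construction of a deformation flow.

We construct deformations by homeomorphisms of $X$ with no continuity assumption on $f$. This improves Theorem 1 in three ways.

* Hypothesis ($\mathrm f_4$) and reflexivity are removed. Of (2) and ($\mathrm f_1$), only the consequences $d(A,S)>0$ and $a\in\mathbb R$ are needed. Moreover, $a=b$ can be replaced by a weaker first-order condition, which for $C^1$ functionals is also necessary.
* The principle extends beyond the limit case. Under ($\mathrm H_f$), (2), ($\mathrm f_1$) and $(\mathrm{PS})_{f,X,b}$, the number $b$ is always a critical value.
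* The structure ($\mathrm H_f$) can be dropped, provided that criticality is measured by the slope defined next.

Let $E=\{(x,r)\in X\times\mathbb R:f(x)\le r\}$, which is a closed set. The Clarke tangent cone $T_E(z)$ at $z\in E$ consists of the vectors $\zeta$ with the following property: whenever $z_n\to z$ in $E$ and $t_n\to0^+$, there are $\zeta_n\to\zeta$ with $z_n+t_n\zeta_n\in E$. It is a convex cone ([6], Section 2.4).

DEFINITION 3. The *slope* $\operatorname{sl}_f(z)\in[0,+\infty]$ at $z\in E$ is the supremum of the numbers $\sigma>0$ for which there are an open neighborhood $U$ of $z$ in $X\times\mathbb R$ and a Lipschitz map $W\colon U\to X$ such that

$$\|W\|\le1/\sigma\ \text{ on }U,\qquad (W(z'),-1)\in T_E(z'),\quad\forall z'\in U\cap E.$$

If there is no such $\sigma$, then $\operatorname{sl}_f(z)=0$ and $z$ is called a *critical pair*.

It is immediate that $\operatorname{sl}_f$ is lower semicontinuous on $E$.

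Several ingredients of our method are classical. Working on the epigraph follows Degiovanni and Marzocchi [9]. Moving towards points of $D_\alpha$ is Szulkin's device [20]. Using the level as time, and cutting off a vector field around the trace of a set, come from the isotopy theorems of differential topology.

Section 2 contains the deformation lemma, the dual principle, and two examples concerning the choice of slope. Section 3 treats boundary value problems for which ($\mathrm f_4$) may fail.

## 2. A Dual Minimax Principle without Continuity

We begin with an invariance result of Nagumo type, known in Banach spaces from Martin [17]. A short proof is included for completeness.

LEMMA 1. *Let $F$ be a closed subset and $O$ an open subset of a Banach space $Z$. Let $V\colon O\to Z$ be locally Lipschitz, with $V(z)\in T_F(z)$ for all $z\in O\cap F$. If $z\colon[0,T]\to O$ solves $z'=V(z)$ and $z(0)\in F$, then $z(T)\in F$.*

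*Proof.* Since $F$ is closed, it suffices to show that a solution starting in $O\cap F$ stays in $F$ for a short time. Choose a ball $B(z(0),2R)\subset O$ on which $V$ is $L$-Lipschitz and $\|V\|\le C$. Take any $\tau>0$ with $z([0,\tau])\subset B(z(0),R)$, and any $\varepsilon>0$ with $\varepsilon\tau e^{L\tau}<R$. On $[0,\tau]\times F$ consider

$$G(t,q)=e^{-Lt}\|q-z(t)\|-\varepsilon t.$$

Ekeland's variational principle [12] gives $(t,q)$ such that $G(t,q)\le G(0,z(0))=0$ and

$$G(t',q')\ge G(t,q)-\frac{\varepsilon}{2(1+C)}\big(|t'-t|+\|q'-q\|\big),\quad\forall(t',q')\in[0,\tau]\times F.\tag{5}$$

In particular $\|q-z(t)\|\le\varepsilon\tau e^{L\tau}$, so $q\in B(z(0),2R)$.

Suppose $t<\tau$. By tangency there are $h_n\to0^+$ and $q_n=q+h_nV(q)+o(h_n)\in F$. Then

$$\|q_n-z(t+h_n)\|\le(1+Lh_n)\|q-z(t)\|+o(h_n),$$

whence $G(t+h_n,q_n)\le G(t,q)-\varepsilon h_n+o(h_n)$. This contradicts (5). Therefore $t=\tau$ and $\operatorname{dist}(z(\tau),F)\le\varepsilon\tau e^{L\tau}$. Letting $\varepsilon\to0$ gives $z(\tau)\in F$. □

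The next lemma relates Definition 3 to the usual notions of criticality.

LEMMA 2. (i) *Under* ($\mathrm H_f$), *every $x\in D_\alpha$ satisfies*

$$\operatorname{sl}_f(x,f(x))\ge m(x),\qquad \operatorname{sl}_f(x,r)=+\infty\quad\text{for } r>f(x).$$

(ii) *If $f\colon X\to\mathbb R$ is continuous, then $\operatorname{sl}_f(x,r)=+\infty$ for $r>f(x)$, and $\operatorname{sl}_f(x,f(x))\ge-f^0(x;v)$ whenever $\|v\|=1$. Here $f^0$ is defined like $\Phi^0$ and may be infinite.*

*Proof.* (i) For $v\in D_\alpha$, the function

$$\Lambda_v(y,s)=\Phi^0(y;v-y)+\alpha(v)+\Phi(y)-s$$

is upper semicontinuous on $X\times\mathbb R$, because $\Phi^0$ is upper semicontinuous. We claim that

$$(y,s)\in E,\quad \Lambda_v(y,s)<-\kappa\quad\Longrightarrow\quad(v-y,-\kappa)\in T_E(y,s).\tag{6}$$

Let $(y_n,s_n)\to(y,s)$ in $E$ and $t_n\to0^+$, with $t_n<1$. Put $y_n'=y_n+t_n(v-y_n)$. From the convexity of $\alpha$ and the inequality $\alpha(y_n)\le s_n-\Phi(y_n)$ we get

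$$f(y_n')\le s_n+t_n\left[\frac{\Phi(y_n')-\Phi(y_n)}{t_n}+\alpha(v)+\Phi(y_n)-s_n\right].$$

As $\Phi$ is Lipschitz near $y$, the upper limit of the bracket is at most $\Lambda_v(y,s)$. Hence $(y_n,s_n)+t_n(v-y_n,-\kappa)\in E$ for large $n$, which proves (6).

Now let $(x,r)\in E$ and $\Lambda_v(x,r)<-\kappa<0$. The inequality $\Lambda_v<-\kappa$ persists near $(x,r)$. By (6), the Lipschitz map $W(y,s)=(v-y)/\kappa$ satisfies the tangency condition of Definition 3 there. Shrinking the neighborhood, we obtain

$$\operatorname{sl}_f(x,r)\ge\kappa/\|v-x\|,\tag{7}$$

where the right-hand side means $+\infty$ if $v=x$.

If $r>f(x)$, apply (7) with $v=x$, noting that $\Lambda_x(x,r)=f(x)-r<0$. If $r=f(x)$ and $0<\varepsilon<m(x)$, then (4) fails at $x$ for some $v\in D_\alpha\setminus\{x\}$. This says that $\Lambda_v(x,r)<-\varepsilon\|v-x\|$, and (7) gives $\operatorname{sl}_f(x,r)\ge\varepsilon$.

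(ii) If $r>f(x)$, then $(x,r)$ is interior to $E$ and we take $W=0$. If $f^0(x;v)<-\kappa<0$, then $f(y+tv)\le f(y)-\kappa t$ for $y$ near $x$ and small $t>0$, and we take $W=v/\kappa$. □

We come to the deformation lemma. The sets $A$ and $B$ in it may be noncompact and at distance zero.

LEMMA 3. *Let $A$ and $B\neq\emptyset$ be closed subsets of $X$. Let $r_0<r_1$ be real numbers, $\rho>0$ and $\sigma=(r_1-r_0)/\rho$. Assume that*

($\mathrm g_1$) *$f\le r_0$ on $A$ and $f>r_0$ on $B$;*

($\mathrm g_2$) *$\omega(x)\operatorname{sl}_f(x,r)>\sigma$ for all $(x,r)\in E$ with $d(x,B)\le\rho$ and $r_0\le r\le r_1$.*

*Then there is a homeomorphism $\eta$ of $X$, isotopic to the identity, such that*

(i) *$\eta(x)=x$ if $x\in A$ or $d(x,B)\ge2\rho$;*

(ii) *$d(\eta(x),x)\le\rho$ for all $x\in X$;*

(iii) *$f(\eta(x))>r_1$ for all $x\in B$.*

*Proof. Step 1: a vector field depending on the level.* Consider the closed set

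$$D=\{(x,r):d(x,B)\le\rho,\ r_0\le r\le r_1\}.$$

By ($\mathrm g_2$) and the continuity of $\omega$, each $z\in D\cap E$ has an open neighborhood $U_z\subset\{(y,s):d(y,B)<2\rho\}$ carrying a Lipschitz map $W_z$ with

$$\|W_z(y,s)\|\le\omega(y)/\sigma\ \text{ on }U_z,\qquad (W_z(z'),-1)\in T_E(z')\ \text{ for }z'\in U_z\cap E.$$

We add the open set $U_*=(X\times\mathbb R)\setminus(D\cap E)$, with the map $W_*=0$, to obtain a cover of $X\times\mathbb R$.

Take a locally finite, locally Lipschitz partition of unity $\{\psi_i\}$ such that the closed support of each $\psi_i$ lies in a chosen member of this cover. Let $W_i$ be the map attached to that member, and set $W=\sum_i\psi_iW_i$. Then $W\colon X\times\mathbb R\to X$ is locally Lipschitz, and

$$\|W(y,s)\|\le\omega(y)/\sigma,\qquad W(y,s)=0\ \text{ if }d(y,B)\ge2\rho.\tag{8}$$

Let $P$ be the union of the supports of the $\psi_i$ assigned to $U_*$. It is closed by local finiteness, and it misses $D\cap E$. Hence $O=(X\times\mathbb R)\setminus(P\cap E)$ is an open set containing $D$. At a point of $O\cap E$ only maps $W_z$ enter the sum. The convexity of the tangent cone therefore gives

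$$(W(z),-1)\in T_E(z),\quad\forall z\in O\cap E.\tag{9}$$

*Step 2: raising $B$.* Consider the Cauchy problem

$$\frac{d}{dr}\varphi_r(x)=-W(\varphi_r(x),r),\qquad\varphi_{r_0}(x)=x.\tag{10}$$

By (8), every solution of this differential equation is $(1/\sigma)$-Lipschitz for $d$. Since $d$ is complete and induces the norm topology, all solutions extend to $\mathbb R$, whatever their initial time. By uniqueness and continuous dependence, the map $\Theta(x,r)=(\varphi_r(x),r)$ is a homeomorphism of $X\times\mathbb R$. We claim that

$$f(\varphi_r(x))>r,\quad\forall x\in B,\ r\in[r_0,r_1].\tag{11}$$

Indeed, the curve $z(t)=\Theta(x,r-t)$, $0\le t\le r-r_0$, lies in $D\subset O$, because $d(\varphi_{r-t}(x),x)\le(r_1-r_0)/\sigma=\rho$. It solves $z'=(W(z),-1)$, and its endpoint $(x,r_0)$ is outside $E$ by ($\mathrm g_1$). By (9) and Lemma 1, its initial point is outside $E$ as well. This is (11).

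*Step 3: fixing $A$.* The set $\Sigma=\Theta(B\times[r_0,r_1])$ is closed, since $\Theta$ is a homeomorphism. By (11), every $(y,r)\in\Sigma$ satisfies $f(y)>r_0$. So $\Sigma$ is disjoint from the closed set $A\times\mathbb R$. Using norm distances, define

$$\chi(z)=\frac{\operatorname{dist}(z,A\times\mathbb R)}{\operatorname{dist}(z,A\times\mathbb R)+\operatorname{dist}(z,\Sigma)},$$

with $\chi\equiv1$ if $A=\emptyset$. This function is locally Lipschitz and takes values in $[0,1]$.

The field $\chi W$ also satisfies (8). Hence problem (10), with $\chi W$ in place of $W$, defines an isotopy $\widetilde\varphi_r$ of $X$. Put $\eta=\widetilde\varphi_{r_1}$. Properties (i) and (ii) follow from (8) and the vanishing of $\chi$ on $A\times\mathbb R$. Since $\chi=1$ on $\Sigma$, uniqueness gives $\widetilde\varphi_r(x)=\varphi_r(x)$ for $x\in B$ and $r\in[r_0,r_1]$. Now (iii) follows from (11). □

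*Remark 1.* We do not claim that $f$ is monotone along trajectories. At time $r$ only the level $r$ is controlled, and this is why no energy strip has to be closed.

For $\rho>0$, let $\Gamma^*_\rho$ be the set of homeomorphisms $\gamma^*$ of $X$ such that $d(\gamma^*(x),x)\le\rho$ for all $x$, and $\gamma^*(x)=x$ when $d(x,S)\ge2\rho$. Define the local dual value

$$b(\rho):=\sup_{\gamma^*\in\Gamma^*_\rho}\ \inf_{x\in S}f(\gamma^*(x))\ \ge a.$$

Our substitute for ($\mathrm f_2'$) is

($\mathrm f_2''$) $\quad a\in\mathbb R\quad$ and $\quad\displaystyle\liminf_{\rho\to0^+}\frac{b(\rho)-a}{\rho}=0$.

Write $d(A,S)=\inf_{x\in A}d(x,S)$. Since $\Gamma_\rho^*\subset\Gamma^*$ for $2\rho\le d(A,S)$, we have

$$a=b\in\mathbb R\ \text{ and }\ d(A,S)>0\quad\Longrightarrow\quad(\mathrm f_2'').\tag{12}$$

The main result reads as follows.

THEOREM 2. *Let $f\colon X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous on the Banach space $X$, and let $S\ne\emptyset$ and $A$ be closed.*

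(i) *If* ($\mathrm f_2''$) *holds, there are $(x_n,r_n)\in E$ with*

$$d(x_n,S)\to0,\qquad r_n\to a,\qquad\omega(x_n)\operatorname{sl}_f(x_n,r_n)\to0.$$

*For every cluster point $u$ of $\{x_n\}$, one has $u\in S$ and $f(u)=a$, and $(u,a)$ is a critical pair.*

(ii) *If $\sup_A f<b<+\infty$ (with $\sup\emptyset=-\infty$) and $\{\gamma_n^*\}\subset\Gamma^*$ is any maximizing sequence in* (1), *there are $(x_n,r_n)\in E$ with*

$$d(x_n,\gamma_n^*(S))\to0,\qquad r_n\to b,\qquad\omega(x_n)\operatorname{sl}_f(x_n,r_n)\to0.$$

*For every cluster point $u$ of $\{x_n\}$, the pair $(u,b)$ belongs to $E$ and is critical.*

*Proof.* (i) Choose $\rho_n\to0^+$ and $\varepsilon_n\to0^+$ with $b(\rho_n)<a+\varepsilon_n\rho_n$. In Lemma 3 take the empty set in place of $A$, together with $B=S$, $\rho=\rho_n$ and the two levels $a\mp\varepsilon_n\rho_n$. Then $\sigma=2\varepsilon_n$, and ($\mathrm g_1$) holds.

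If ($\mathrm g_2$) held, we would obtain $\eta\in\Gamma^*_{\rho_n}$ with

$$\inf_S f\circ\eta\ge a+\varepsilon_n\rho_n>b(\rho_n),$$

which is impossible. Hence some $(x_n,r_n)\in E$ satisfies

$$d(x_n,S)\le\rho_n,\qquad|r_n-a|\le\varepsilon_n\rho_n,\qquad\omega(x_n)\operatorname{sl}_f(x_n,r_n)\le2\varepsilon_n.$$

(ii) Discarding finitely many indices, we can choose $\varepsilon_n\to0^+$ with

$$\sup_A f\le b-\varepsilon_n^2<\inf_{\gamma_n^*(S)}f.$$

In Lemma 3 take the given $A$, the closed set $B=\gamma_n^*(S)$, $\rho=\varepsilon_n$ and the two levels $b\mp\varepsilon_n^2$. Again $\sigma=2\varepsilon_n$, and ($\mathrm g_1$) holds.

If ($\mathrm g_2$) held, then $\eta\circ\gamma_n^*$ would belong to $\Gamma^*$ and satisfy $\inf_S f\circ\eta\circ\gamma_n^*\ge b+\varepsilon_n^2$, contrary to (1). Hence some $(x_n,r_n)\in E$ satisfies

$$d(x_n,\gamma_n^*(S))\le\varepsilon_n,\qquad|r_n-b|\le\varepsilon_n^2,\qquad\omega(x_n)\operatorname{sl}_f(x_n,r_n)\le2\varepsilon_n.$$

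In either case, let $x_n\to u$ along a subsequence, and let $r=\lim r_n$. Then $(u,r)\in E$. Since $\omega(u)>0$ and the slope is lower semicontinuous, $\operatorname{sl}_f(u,r)=0$. In case (i) we also have $u\in S$, so $a\le f(u)\le r=a$. □

For the class ($\mathrm H_f$), both the compactness assumption and the conclusion can be expressed through Definitions 1 and 2.

THEOREM 3. *Let $f$ satisfy* ($\mathrm H_f$) *on the Banach space $X$, and let $S\ne\emptyset$ and $A$ be closed.*

(i) *If* ($\mathrm f_2''$) *and $(\mathrm{PS})_{f,S,a}$ hold, then $K_a(f)\cap S\ne\emptyset$. In particular, this is so if $a=b\in\mathbb R$, $d(A,S)>0$ and $(\mathrm{PS})_{f,S,a}$ holds.*

(ii) *If $\sup_A f<b<+\infty$ and $(\mathrm{PS})_{f,X,b}$ holds, then $K_b(f)\neq\emptyset$.*

(iii) *If* (2) *and* ($\mathrm f_1$) *hold, then $b\in\mathbb R$. If also $(\mathrm{PS})_{f,X,b}$ holds, then $K_b(f)\ne\emptyset$, and $K_b(f)$ meets $S$ when $a=b$.*

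*Proof.* For (i) and (ii), take the sequence given by Theorem 2. Its slopes are eventually finite, so Lemma 2(i) shows that $r_n=f(x_n)$ for large $n$ and that $\omega(x_n)m(x_n)\to0$. The Palais–Smale condition provides a cluster point $u$. The pair $(u,r)$ is critical, where $r=a$ and $u\in S$ in case (i), and $r=b$ in case (ii). Lemma 2(i) now gives $f(u)=r$ and $m(u)=0$. The second sentence of (i) follows from (12).

For (iii), conditions ($\mathrm f_1$) and (3) give

$$-\infty<\sup_{\partial Q}f\le a\le b\le\sup_Qf<+\infty.$$

Also $d(\partial Q,S)>0$, because $\partial Q$ is compact and misses $S$. Apply (i) if $a=b$, and (ii) if $a<b$. □

*Remark 2.* The last paragraph shows that Theorem 3(i) contains Theorem 1, with ($\mathrm f_4$) and reflexivity deleted. By (3), it also covers the case $a=c$ considered in [16].

*Remark 3.* Let $f\in C^1(X)$ satisfy $a\in\mathbb R$ and $(\mathrm{PS})_{f,S,a}$. Then ($\mathrm f_2''$) is *equivalent* to $K_a(f)\cap S\ne\emptyset$. Indeed, if $u\in K_a(f)\cap S$, then

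$$b(\rho)\le\sup\{f(x):d(x,u)\le\rho\}=a+o(\rho).$$

*Remark 4.* For continuous $f\colon X\to\mathbb R$, Lemma 2(ii) shows that a critical pair $(u,r)$ satisfies $f(u)=r$ and $f^0(u;v)\ge0$ for all $v$. Thus Theorem 2 extends the dual principle, with Chang's notion of critical point [5], to continuous functionals that are not locally Lipschitz.

For general lower semicontinuous $f$, pairs above the graph cannot be avoided in Theorem 2(ii). Take $X=\mathbb R$, $A=\emptyset$, $S=\{1\}$, $f(0)=0$ and $f(x)=1-|x|$ for $x\ne0$. Then $b=1$ is not a value of $f$.

The strict inequality in Theorem 2(ii) is needed too. For $f(x)=x$, $A=\{-1,1\}$ and $S=\{0\}$, one has $b=\sup_Af=1$, while the slope is at least $1$ everywhere.

The following two examples, in which $\omega\equiv1$, explain the choice of Definition 3. The first shows that $a=b<c$ can occur, and that the dual principle is false for the weak slope $|df|$ of [9]. For continuous $f$, $|df|(u)$ is the supremum of the $\sigma\ge0$ for which some continuous map $H$ satisfies $\|H(x,s)-x\|\le s$ and $f(H(x,s))\le f(x)-\sigma s$ for $x$ near $u$ and small $s\ge0$.

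EXAMPLE 1. Let $X=\mathbb R\times Y$, where $Y$ is an infinite dimensional Hilbert space, and fix a unit vector $y_0\in Y$. Put

$$f(t,y)=\max\big\{1-2\big||t|-1\big|,\ -\|y\|\big\},$$

$$S=(\{-1,1\}\times Y)\cup([-1,1]\times\{0\}),\qquad Q=\{t:\tfrac14\le|t|\le2\}\times\{y_0\}.$$

The function $f$ is Lipschitz. Conditions (2), ($\mathrm f_1$) and ($\mathrm f_4$) hold with $\alpha=0$, and $a=0$, $c=1$. A sequence approaching $S$ along which $f\to0$ approaches the compact segment in $S$, so ($\mathrm f_3$) holds as well.

For $\gamma^*\in\Gamma^*$, the set $\gamma^*(S)$ is connected. It meets both segments of $Q$, because it separates the endpoints of each. Hence it meets $\{0\}\times Y$, where $f\le0$. Consequently $a=b=0<c$.

The points of $S$ at level $0$ form the set $[-\frac12,\frac12]\times\{0\}$. The unit sphere of $Y$ is a retract of the closed unit ball [11]. So there is a continuous map $\pi$ from $Y$ to this sphere with $\pi(y)=y/\|y\|$ for $\|y\|\ge1$. We use this retraction in the familiar way, setting

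$$H((t,y),s)=\big((1-s)t,\ (\|y\|+s)\pi(y/s)\big)\quad(s>0),\qquad H(\cdot,0)=id.$$

The second component has norm $\|y\|+s$ and differs from $y$ by at most $3s$. In particular, $H$ is continuous. For $x$ near a point $(t_0,0)$ with $|t_0|\le\frac12$ and for small $s$, we have

$$\|H(x,s)-x\|\le4s,\qquad f(H(x,s))\le f(x)-s/2.$$

Indeed, if $|t_0|<\frac12$, then $f=-\|y\|$ locally. If $|t_0|=\frac12$, both terms of the maximum decrease by at least $s/2$. Thus $|df|\ge1/8$ at every point of $S$ at level $a$, although all the hypotheses of Theorem 1 hold.

The second example shows that the Lipschitz maps in Definition 3 cannot be replaced by Hölder maps of any exponent less than one.

EXAMPLE 2. Let $X=\mathbb R^2$, $k>1$ and $M=\{(t,y):|y|=(t^-)^k\}$, where $t^-=\max\{-t,0\}$. Put $f(t,y)=t$ on $M$ and $f=+\infty$ elsewhere. The line $S=\mathbb R\times\{0\}$ and the arc $Q=M\cap\{-1\le t\le0\}$ satisfy (2), and $a=b=c=0$. The field

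$$W(t,y)=\big(-1,\ k\operatorname{sgn}(y)|y|^{1-1/k}\big)$$

is Hölder continuous with exponent $1-1/k$.

From $(t,y)\in M$ one can move to $(t-h,\pm((t-h)^-)^k)\in M$, keeping the sign of $y$ if $y\neq0$. This lowers $f$ by $h$. Since $t\mapsto(t^-)^k$ is $C^1$, with zero derivative for $t\ge0$, it follows that $(W,-1)\in T_E$ at every point of $E$. Moreover $\|W\|\le2$ in a strip around $S$. A slope defined with these Hölder fields would be at least $1/2$ there, and Theorem 2(i) would fail.

The same tangent vectors show that Theorem 2(i) fails for the Clarke–Rockafellar subdifferential. The unsuitability of that subdifferential for minimax theory beyond the Lipschitz case is a known phenomenon; compare [4].

## 3. Applications to Unilateral Boundary Value Problems

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded domain. We work in $X=H_0^1(\Omega)$, with scalar product $(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$ and with $\omega\equiv1$. Given a locally Lipschitz function $J\colon\mathbb R\to\mathbb R$ with $J(0)=0$, consider the problem

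(P) Find $u\in D_\alpha$ such that

$$(u,v-u)+\int_\Omega J^0(u;v-u)\,dx+\alpha(v)-\alpha(u)\ge0,\quad\forall v\in D_\alpha.$$

Its energy is $f=\Phi+\alpha$, where $\Phi(u)=\frac12\|u\|^2+\int_\Omega J(u)\,dx$. Our hypotheses are:

($\mathrm j_1$) $\alpha\colon X\to[0,+\infty]$ is convex and lower semicontinuous, $\alpha(0)=0$, and $\alpha(tu)=t\alpha(u)$ for $t>0$;

($\mathrm j_2$) there are $C>0$, $2<p<2N/(N-2)$ and $\mu>2$ such that, for all $t\in\mathbb R$ and $z\in\partial J(t)$,

$$|z|\le C(1+|t|^{p-1}),\qquad J^0(t;t)\le\mu J(t)+C;$$

($\mathrm j_3$) there are $R>0$ and $e\in D_\alpha$ with $\|e\|>R$ and $\max\{f(0),f(e)\}\le\inf_{\|u\|=R}f(u)$.

The numbers $a,b,c$ now refer to $S=\{u:\|u\|=R\}$, $Q=[0,e]$ and $A=\{0,e\}$. Solutions at the level $c$ belong to the usual mountain pass theory. The new information below concerns the level $b$.

THEOREM 4. *Under* ($\mathrm j_1$)–($\mathrm j_3$), *problem* (P) *has a solution $u\notin\{0,e\}$ with $f(u)=b$. If $a=b$, it can be chosen with $\|u\|=R$.*

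*Proof.* By the growth condition and the Aubin–Clarke theorem ([6], Section 2.7), $\Phi$ is locally Lipschitz and

$$\Phi^0(u;w)\le(u,w)+\int_\Omega J^0(u;w)\,dx.\tag{13}$$

Thus ($\mathrm H_f$) holds and critical points solve (P). Property (2) is clear. Condition ($\mathrm f_1$) follows from ($\mathrm j_3$) and the convexity of $\alpha$.

Let $f(u_n)\to b$ and $\varepsilon_n=m(u_n)\to0$. Taking $v=2u_n$ in (4), and using (13), ($\mathrm j_1$) and ($\mathrm j_2$), we find

$$\mu f(u_n)\ge\Big(\frac\mu2-1\Big)\|u_n\|^2+(\mu-1)\alpha(u_n)-C|\Omega|-\varepsilon_n\|u_n\|.$$

So $\|u_n\|$ and $\alpha(u_n)$ are bounded. Along a subsequence, $u_n\rightharpoonup u$ in $X$ and $u_n\to u$ in $L^p(\Omega)$, with $\alpha(u)\le\liminf\alpha(u_n)<+\infty$. Hölder's inequality gives $\int_\Omega J^0(u_n;u-u_n)\,dx\to0$. Testing (4) at $u_n$ with $v=u$ then yields $\limsup\|u_n\|^2\le\|u\|^2$, whence $u_n\to u$.

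Theorem 3(iii) now provides a solution at level $b$. If $a<b$, its energy exceeds $f(0)$ and $f(e)$. If $a=b$, it can be taken on $S$. □

Under a monotonicity assumption of Nehari type, Theorem 4 implies that there is no duality gap. Suppose that

($\mathrm j_4$) $D_\alpha\subset\{u\ge0\}$ and $J(t)=-\int_0^{t^+}\theta(s)s\,ds$, where $\theta$ is nondecreasing on $]0,+\infty[$, $\theta(0+)=0$ and $\theta(+\infty)=+\infty$.

THEOREM 5. *Assume* ($\mathrm j_1$), ($\mathrm j_2$) *and* ($\mathrm j_4$), *and let $e\in D_\alpha$ satisfy $f(e)<0$. Then, for all small $R>0$,*

$$b=c=\min\{f(u):u\ne0\text{ solves (P)}\}.$$

*Proof.* For each $\varepsilon>0$ we have $J(t)\ge-\varepsilon t^2-C_\varepsilon|t|^p$. Since $\alpha\ge0$, condition ($\mathrm j_3$) holds for small $R$. By Theorem 4 and (3), it remains to prove that $c\le f(u)$ for every nonzero solution $u$. We use the classical argument along rays.

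For $w\in D_\alpha\setminus\{0\}$, the function $t\mapsto f(tw)$ is locally Lipschitz on $[0,+\infty[$. Its right derivative at $t>0$ is $t\,q_w(t)$, where

$$q_w(t)=\|w\|^2+\frac{\alpha(w)}t-\int_{\{w>0\}}\theta((tw)+)\,w^2\,dx.$$

The function $q_w$ is nonincreasing. In particular, $f(e)<0=f(0)$ implies $f(te)<0$ for all $t\ge1$.

Taking $v=2u$ and $v=0$ in (P), we get

$$\int_{\{u>0\}}\theta(u-)u^2\,dx\le\|u\|^2+\alpha(u)\le\int_{\{u>0\}}\theta(u+)u^2\,dx.$$

Hence $q_u\ge0$ on $]0,1[$ and $q_u\le0$ on $]1,+\infty[$. Therefore $f(u)=\max_{t\ge0}f(tu)\ge0$.

The compact segment $[u,e]$ does not contain $0$, and $\alpha$ is bounded on it. Since $J(t)/t^2\to-\infty$ as $t\to+\infty$, we have $f\le0$ on $[Tu,Te]$ for large $T>1$. The polygonal path through $0$, $Tu$, $Te$, $e$ then shows that $c\le f(u)$. □

EXAMPLE 3. Let $K\ne\{0\}$ be a closed convex cone of nonnegative functions in $H_0^1(\Omega)$, and let $\kappa\ge0$. Put $\alpha(u)=\kappa\int_\Omega|\nabla u|\,dx$ on $K$ and $\alpha=+\infty$ elsewhere. For $2<p<2N/(N-2)$, define $J$ as in ($\mathrm j_4$) with

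$$\theta(s)=s^{p-2}\quad(s<1),\qquad\theta(s)=2s^{p-2}\quad(s\ge1).$$

Then ($\mathrm j_1$), ($\mathrm j_2$) and ($\mathrm j_4$) hold with $\mu=p$. Any sufficiently large multiple of a nonzero element of $K$ can serve as $e$, so Theorems 4 and 5 apply. The cone $K$ has empty interior. Hence ($\mathrm f_4$) fails for every nonempty $S$, and Theorem 1 cannot be used.
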